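# The Coins Needed for Exactly Uniform Generation: A Simulation Theorem and a Matching Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform generator runs in worst-case polynomial time, may fail with probability 1/2, and otherwise outputs all solutions with exactly equal probabilities. Sinclair asked in 1988 whether coins of arbitrary rational bias can generate more relations in this way than fair coins. We answer the question in the black-box model and give a simulation theorem which needs no oracle.

Suppose that solutions can be checked in polynomial time. Fair coins then suffice whenever a common denominator for the probabilities of the computations leading to *one given solution* can be computed in polynomial time. If such denominators merely have polynomial length, fair coins suffice given polynomial advice, or with no advice if NP ⊆ SPP.

Conversely, we exhibit a black-box problem which is solved by six look-ups and six biased tosses with denominators at most $D$. Any device built from a fixed finite set of coins or quantum gates needs $\Omega(D)$ operations for it, even to be exact on 99% of instances, and this order is optimal. Hence there is an oracle relative to which rational coins are strictly stronger than fair coins, although promise-BPP equals promise-P. Without an oracle the question remains open: a separation for relations with checkable solutions would imply P ≠ NP.

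## Synopsis

Many generation algorithms produce a candidate and keep it with a probability such as $1/k$, where $k$ has just been computed. A fair coin can imitate this step to any accuracy, or exactly in small expected time [13], but in general not exactly in bounded time. The definition of uniform generation due to Jerrum, Valiant and Vazirani [9] eases the difficulty by allowing the generator to fail. However, a failure probability which varies with $k$ distorts the output.

Sinclair [16, Section 1.3] studied this point. He proved that rational coins can be replaced by fair ones when all accepting computations have a common denominator which is easy to compute. He also gave a non-uniform distribution for which replacement is impossible. He left open whether the two models generate the same relations *uniformly*. In his Section 1.2 he remarked further that no structures were known for which almost uniform generation is easy and exactly uniform generation is hard. To our knowledge the first question has not been answered before, even relative to an oracle.

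Our first result, Theorem 2.1, allows the denominator to depend on the solution. The idea is to round all probabilities and to repair the loss on a branch which guesses a solution blindly. This branch is exponentially unlikely to succeed, but the loss can be made smaller still.

Our main result, Theorem 3.1, shows that when the computations leading to a solution involve too many primes, no finite stock of coins or quantum gates can do the job. The bound holds for a constant fraction of *random* instances. It therefore survives derandomisation, and yields an oracle (Theorem 4.1) which separates the two models in a world where bounded-error randomness is useless. The same oracle separates exact from almost uniform generation with fair coins.

The proof weighs two facts against each other. The probability of producing a particular solution is very nearly linear in the amount of information which the black box holds about it. Removing a little of that information therefore makes this probability differ from the average. On the other hand, if the difference was zero before, it must now be divisible by most of the primes between $D/2$ and $D$. A short computation cannot produce so large an integer.

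We should say plainly that the separation is a relativised one. If P = NP then every relation with checkable solutions has a fair-coin uniform generator [9], [16, Corollary 1.19], so an unconditional separation is out of reach.

Several earlier ideas are used.

- Divisibility by many primes appears in Sinclair's non-uniform example, and in the oracle separation of the counting classes WPP and LWPP by Spakowski and Tripathi [17].
- Our Lemma 3.6 is a variant of Srinivasan's robust form [18] of a lemma of Hegedűs [8], and its proof follows his.
- We use the hybrid argument of [3], the polynomial method of [2], and the algebraic treatment of amplitudes in [1], [20].
- Repairing a small error on a rare branch is familiar from exact samplers which run in *expected* polynomial time, such as that of [7].

Feldman *et al* [5] study the simulation of dice by biased coins in bounded time when no failure is allowed. Recent exact samplers such as [15] have expected time bounds, and our lower bound does not apply to that notion.

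Chapter 1 fixes definitions. Chapter 2 proves the simulation theorem, Chapter 3 the black-box bound, and Chapter 4 the oracle result.

# Chapter 1. Preliminaries

## 1.1 Generators and their coins

A relation $R$ assigns to each binary string $x$ a finite set $R(x)$ of solutions. Throughout, $n=|x|$. We call $R$ a *p-relation* if solutions have length polynomial in $n$ and the test $y\in R(x)$ takes polynomial time.

Following [16], a *PTM* is a Turing machine with a fair coin. An *OCM* may instead toss a coin of any rational bias which it has written down. A machine of either kind is a *uniform generator* for $R$ if the following hold on every input $x$:

(u1) it outputs an element of $R(x)$ or the failure symbol ?;

(u2) all elements of $R(x)$ have the same probability $\phi(x)$;

(u3) if $R(x)\ne\emptyset$, it fails with probability at most $1/2$.

Time bounds apply to every computation. An inverse polynomial success probability is as good as (u3), since a bounded number of repeated trials preserves (u2).

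We write $P(c)$ for the probability of a computation $c$, and call $c$ *accepting* if its output is not ?. Our starting point is the following.

**Theorem 1.1 (Sinclair [16, Theorem 1.7])** *Let $\mathcal M$ be a polynomial time OCM. Suppose there is a polynomial time computable positive integer $N(x)$ such that $N(x)P(c)$ is an integer for each accepting computation $c$ on input $x$. Then some polynomial time PTM produces each output other than ? with $\psi(x)$ times the probability that $\mathcal M$ does, where $\psi(x)\ge 1/\mathrm{poly}(n)$.* □

The lower bound applies to a wider class of machines. A *finite machine* is a Turing machine which can also apply gates from a fixed finite set of unitary matrices with computable entries to a register of qubits, and can measure qubits. When an oracle is present it may be queried in superposition, a query costing as many steps as its length. A coin is a rotation followed by a measurement. Thus a PTM is a finite machine, and so is a machine with finitely many coins of computable bias.

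## 1.2 Differences of counting functions

A function belongs to GapP if it is the number of accepting paths minus the number of rejecting paths of a polynomial time nondeterministic machine. SPP is the class of languages whose characteristic function lies in GapP. We need four standard facts, all valid relative to any oracle.

(g1) If $\gamma(v,w)$ is a polynomial time computable integer, then its sum over all strings $w$ of a given polynomial length is a GapP function of $v$ [6].

(g2) $\mathrm{GapP}^{\mathrm{SPP}}=\mathrm{GapP}$ [6].

(g3) If $g\in\mathrm{GapP}^{\mathrm{NP}}$, there is $\tilde g\in\mathrm{GapP}$ such that, for each $v$, we have $\tilde g(v,\rho)=g(v)$ for all but a fraction $4^{-|v|}$ of the strings $\rho$ of some polynomial length [19]. In particular, one $\rho$ serves for all $v$ of a given length.

(g4) If $g\in\mathrm{GapP}$, then for every large enough polynomial $q$ there is a polynomial time PTM which makes $q=q(|v|)$ tosses and accepts with probability $\frac12+2^{-q}g(v)$.

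For (g4), encode the paths injectively as strings of length $q-1$, and choose such a string at random. If it encodes a path, give that path's verdict. Otherwise let the last toss decide.

The inclusion NP ⊆ SPP is a derandomisation hypothesis. It holds if some language in E needs circuits of size $2^{\Omega(n)}$ with SAT gates [12].

# Chapter 2. Simulation with fair coins

Let $\mathcal G$ be an OCM, and let $\mathcal C_y$ be the set of its computations on input $x$ which output $y$. The *denominator* $\Lambda(x,y)$ is the least positive integer whose product with $P(c)$ is an integer for every $c\in\mathcal C_y$.

**Theorem 2.1** *Let $R$ be a p-relation. Let $\mathcal G$ be a polynomial time OCM which satisfies (u1) and (u2) and succeeds with at least inverse polynomial probability when $R(x)\ne\emptyset$.*

*(i) If a positive multiple of $\Lambda(x,y)$ can be computed from $x$ and $y$ in polynomial time, then $R$ has a polynomial time PTM uniform generator.*

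*(ii) If $\Lambda(x,y)$ has polynomial length, then $R$ has such a generator which takes polynomial advice depending only on $n$. If NP ⊆ SPP, no advice is needed.*

**Example 2.2** Suppose that the p-relation $R$ has a polynomial time map from $\{0,1\}^a$ onto $R(x)$. Suppose also that the number $k(y)$ of preimages of $y$ is computable in polynomial time, and lies between $K$ and $K\,\mathrm{poly}(n)$ for a known integer $K$. In the manner of Karp and Luby [10], we may take the image $y$ of a random string and keep it with probability $K/k(y)$. Theorem 1.1 does not apply if $k(y)$ runs through exponentially many primes. Part (i) does, with the multiple $2^ak(y)$. □

**Proof of Theorem 2.1** Encode solutions as strings of length $m$, and computations of $\mathcal G$ as strings of length $\tau$, where $m$ and $\tau$ are polynomial in $n$. Finitely many inputs can be handled by table look-up, so we assume that $n$ is large.

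Consider (i), and write $N_y$ for the given multiple of $\Lambda(x,y)$. Let $t<2^n$ be a positive integer, written with exactly $n$ bits. For $y,z\in R(x)$ put

$$r_z=2^t \bmod N_z^2,\qquad r_{yz}=2^t\bmod N_yN_z^2 .$$

Repeated squaring computes these in time polynomial in $n$. Define

$$\ell(y)=\sum_{z\in R(x)}\ \sum_{c\in\mathcal C_y,\ c'\in\mathcal C_z}\big\lfloor 2^tP(c)P(c')\big\rfloor ,$$

$$g(y)=\sum_{z\in R(x)}\Big(\sum_{c,c'\in\mathcal C_z}(r_{yz}-r_z)P(c)P(c')-\sum_{c\in\mathcal C_y,\ c'\in\mathcal C_z}\big\lfloor r_{yz}P(c)P(c')\big\rfloor\Big).$$

Set $g(y)=0$ for non-solutions. Every term of $g$ is an integer, because $N_z^2$ divides $r_{yz}-r_z$. By (g1), $g$ is therefore a GapP function of $(x,y,t)$.

Since $N_yN_z$ divides $2^t-r_{yz}$, each term of $\ell(y)$ equals

$$(2^t-r_{yz})P(c)P(c')+\lfloor r_{yz}P(c)P(c')\rfloor .$$

The probabilities in each $\mathcal C_z$ sum to $\phi=\phi(x)$. Hence

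$$\ell(y)+g(y)=\phi^2\sum_{z}(2^t-r_{yz})+\phi^2\sum_z(r_{yz}-r_z)=\phi^2\sum_z(2^t-r_z), \tag{2.1}$$

which does not depend on $y$.

Apply (g4) to $g$, with a number of tosses $q\ge 2\tau+n$. The essential point is that $q$ depends on $n$ and not on the value of $t$. We may therefore now choose $t=m+q$. Consider the OCM which takes one of two branches according to a fair toss.

1. Run $\mathcal G$ twice, obtaining computations $c$ and $c'$. If both accept, return the output of $c$ with probability $\lfloor 2^tP(c)P(c')\rfloor\big/\big(2^tP(c)P(c')\big)$.
2. Choose a random string of length $m$. If it encodes some $y\in R(x)$, run the machine of (g4) on $(x,y,t)$ and return $y$ if it accepts.

In all other cases the OCM fails. A solution $y$ is output with probability

$$\tfrac12\,2^{-t}\ell(y)+\tfrac12\,2^{-m}\big(\tfrac12+2^{-q}g(y)\big)=2^{-m-2}+2^{-t-1}\big(\ell(y)+g(y)\big).$$

By (2.1) this is the same for all $y$. If $\mathcal G$ succeeds with probability $\theta$, the first branch succeeds with probability at least $\theta^2-2^{2\tau-t}$, which is inverse polynomial. Finally, every accepting computation has probability a multiple of $2^{-t-1}$. Theorem 1.1 and repeated trials give (i).

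For (ii), note that $\Lambda(x,y)$ can be computed in polynomial time with an NP oracle. Start with $N=1$. While some $c\in\mathcal C_y$ has $N P(c)\notin\mathbb Z$, find one and replace $N$ by its least common multiple with the denominator of $P(c)$. Each round at least doubles $N$, so there are polynomially many rounds.

Taking $N_y=\Lambda(x,y)$, we thus have $g\in\mathrm{GapP}^{\mathrm{NP}}$. The first branch does not use $N_y$ at all. In the second we replace $g$ by the function $\tilde g$ of (g3), with $\rho$ as advice. If NP ⊆ SPP, then $g$ itself lies in GapP by (g2). □

# Chapter 3. A black-box lower bound

## 3.1 Tables

Let $D$ be a large power of two. The *labels* are the $D/2$ integers $k$ with $D/2<k\le D$. Each label has a *block* of $B=4D^2$ *slots*. The set of all slots is $\mathcal S$, and its size is $S=2D^3$.

A *pattern* is a vector $u\in\{0,1\}^{\mathcal S}$. A random pattern of *level* $b$ is chosen in two steps.

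1. Choose non-negative integers $\beta_k$, one for each label, uniformly subject to $\sum_k\beta_k=b$.
2. Independently in each block $k$, set a uniformly random set of exactly $k(D+\beta_k)$ slots to 1.

We use only the levels $D$ and $D-1$. At both, between one eighth and one half of each block is set to 1.

Put $J=D^{30}$. A *random table* is determined by the following independent choices:

- solutions $y_i=(i,\pi_i)$ for $1\le i\le J$, where each *password* $\pi_i$ is uniform on a set of size $J^2$;
- patterns $u^1,\dots,u^J$ of level $D$;
- a uniformly random assignment of $JS$ *addresses*, one to each pair $(i,s)$ with $s\in\mathcal S$.

The address assigned to $(i,s)$ holds $(y_i,k)$ if $u^i_s=1$, where $k$ is the label of $s$. Otherwise it is blank. A *query* reads one address, or asks whether a given string is a solution, or does nothing. The task is to generate $\{y_1,\dots,y_J\}$ uniformly, in the sense of (u1)–(u3).

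Let $\mathcal K$ be a finite set of unitary gates with arbitrary complex entries. A *$\mathcal K$-device of cost $T$* is a circuit which starts in the all-zero state and ends by measuring an output register. It contains at most $T$ queries, at most $T$ gates from $\mathcal K$, and any number of permutations of the computational basis. A query acts by $|q,z\rangle\mapsto|q,z\oplus\mathrm{answer}(q)\rangle$.

A classical algorithm which makes $T$ queries and $T$ tosses of coins from a finite set is such a device, of cost $O(T)$. It need only keep a record of its history. Deterministic computation is free.

**Theorem 3.1** *For every finite set $\mathcal K$ there is a constant $c>0$ such that the following holds for all large $D$. Every $\mathcal K$-device of cost at most $cD$ fails to be a uniform generator for a random table with probability at least $1/40$.*

Before proving this, we check that rational coins solve the problem and that the order $D$ is correct.

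**Proposition 3.2** *Every table can be generated uniformly with six queries, $O(\log D)$ fair tosses, and six tosses with rational biases of denominator at most $D$. It can also be generated uniformly with eleven queries and $O(D)$ fair tosses.*

**Proof** Read a uniformly random address. If it holds $(y,k)$, output $y$ with probability $D/2k$. The probability of $y_i$ is

$$\frac1{JS}\sum_k k(D+\beta_k)\frac{D}{2k}=\frac{D}{2JS}\Big(\frac{D^2}2+D\Big).$$

This is independent of $i$, and the total exceeds $1/8$. Six trials suffice.

For fair coins, let $L=\mathrm{lcm}(1,\dots,D)=2^{O(D)}$. Draw an integer with $\lceil\lg L\rceil$ random bits, and keep $y$ if the integer is less than $LD/2k$. This multiplies all the probabilities by a common factor of at least $1/2$, so eleven trials suffice. □

## 3.2 Dependence on a single solution

Fix a device of cost $T$, where $1\le T\le D$. We may assume that it makes exactly $T$ queries. The *background* $\omega$ consists of all the choices defining the table except $u^1$.

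Given $\omega$, we may put *any* pattern $u$ in place of $u^1$. Let $f_1(u)$ be the resulting probability that the device outputs $y_1$, and let $f(u)$ be the probability that it does not fail. A uniform generator has $F(u)=0$, where

$$F(u)=Jf_1(u)-f(u).$$

The device is very unlikely to meet two addresses belonging to $y_1$. We therefore expect $f_1$ to be almost linear. Put $\eta=D^{-4}$.

**Lemma 3.3** *With probability $1-O(1/D)$ over $\omega$, there are numbers $a_s\ge0$ such that, for every pattern $u$,*

$$\Big|Jf_1(u)-\sum_s a_su_s\Big|\le\frac\eta2,\qquad |f(u)-f(0)|\le\frac\eta2 .$$

**Proof** Let $O_u$ be the query operator for pattern $u$. The successive states of the device satisfy $\Psi_{t+1}(u)=U_{t+1}O_u\Psi_t(u)$ for fixed unitaries $U_t$, and $\Psi_T(u)$ is the final state. Write $\Psi_t=\Psi_t(0)$. Let $\Pi$ project onto the output $y_1$, and let $Q_\alpha$ project onto the query "read address $\alpha$". For a random variable $X$, write $\mathrm{rms}(X)=(\mathrm EX^2)^{1/2}$.

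The table with $u=0$ has $Z\ge JS/2$ blank addresses. Permuting these addresses changes neither $O_0$ nor the distribution of $\omega$. So, given $O_0$, the addresses $\alpha(s)$ of the pairs $(1,s)$ form a uniformly random injection of $\mathcal S$ into the blank addresses.

Suppose we write $(y_1,k)$ at a single blank address $\alpha$. This adds to $O_0$ an operator $E^{\alpha k}=Q_\alpha E^{\alpha k}Q_\alpha$ of norm at most 2. It changes $\Psi_t$ by a vector $\psi_t^{\alpha k}$, where $\psi_0^{\alpha k}=0$ and

$$\psi^{\alpha k}_{t+1}=U_{t+1}\big((O_0+E^{\alpha k})\psi_t^{\alpha k}+E^{\alpha k}\Psi_t\big). \tag{3.1}$$

As $O_0+E^{\alpha k}$ is unitary, we get $\|\psi_t^{\alpha k}\|\le2\sum_{j<t}\|Q_\alpha\Psi_j\|$. The Cauchy–Schwarz inequality then gives

$$\sum_\alpha\|\psi_t^{\alpha k}\|^2\le4T^2 \tag{3.2}$$

for each $t$ and $k$. For a slot $s$ with label $k$, write $E^s$ and $\psi^s_t$ for these objects at $\alpha=\alpha(s)$. Note that $O_u=O_0+\sum_su_sE^s$. We now make four estimates.

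(i) *Single slots have small effect.* By (3.2), $\mathrm E\|\psi_t^s\|^2\le4T^2/Z$. Hence $\delta=\sum_s\|\psi_T^s\|$ satisfies $\mathrm{rms}(\delta)=O(TS^{1/2}J^{-1/2})$.

(ii) *The effects add.* Let $\rho_t(u)=\Psi_t(u)-\Psi_t-\sum_su_s\psi_t^s$. From (3.1),

$$\rho_{t+1}(u)=U_{t+1}\Big(O_u\rho_t(u)+\sum_{s\ne s'}u_su_{s'}E^{s'}\psi^s_t\Big).$$

For every $u$, therefore,

$$\|\rho_T(u)\|\le\rho:=2\sum_{t<T}\sum_{s\ne s'}\|Q_{\alpha(s')}\psi^s_t\| .$$

Given $O_0$ and $\alpha(s)$, the address $\alpha(s')$ is uniform among the other $Z-1$ blank addresses. Each term thus has mean square at most $4T^2/Z(Z-1)$, and so $\mathrm{rms}(\rho)=O(T^2S/J)$.

(iii) *The password cannot be guessed.* Modify $O_0$ so that $y_1$ is declared not to be a solution. The resulting final state $\Psi^*$ is independent of $\pi_1$, so $\mathrm E\|\Pi\Psi^*\|^2\le J^{-2}$. The argument for (3.2), with the $J^2$ passwords in place of addresses, gives $\mathrm E\|\Psi_T-\Psi^*\|^2\le4T^2J^{-2}$. Hence $\zeta=\rho+\|\Pi\Psi_T\|$ satisfies $\mathrm{rms}(\zeta)=O(T^2S/J)$.

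(iv) *Different slots hardly interfere.* Put $\chi_t^{\alpha k}=E^{\alpha k}(\Psi_t+\psi_t^{\alpha k})$. Rearranging (3.1) gives

$$\psi_T^{\alpha k}=\sum_{t<T}V_t\chi_t^{\alpha k},$$

where the unitaries $V_t$ depend only on $O_0$. For fixed $t$ and $k$, the vectors $\chi_t^{\alpha k}$ are mutually orthogonal, since each lies in the range of its own $Q_\alpha$. By (3.2) their squared norms sum to at most $(2+4T)^2\le36T^2$.

Fix $t,t',k,k'$, and normalise the non-zero vectors in the two families $(\chi_t^{\alpha k})_\alpha$ and $(\chi_{t'}^{\alpha'k'})_{\alpha'}$. The matrix of $V_t^*\Pi V_{t'}$ between these orthonormal families has operator norm at most 1. Its Frobenius norm is therefore at most $\sqrt Z$. Applying Cauchy–Schwarz and summing over $t,t'$, we get

$$\sum_{\alpha,\alpha'}\big|\langle\psi_T^{\alpha k},\Pi\psi_T^{\alpha'k'}\rangle\big|\le36T^4\sqrt Z .$$

Consequently $\kappa=\sum_{s\ne s'}|\langle\psi^s_T,\Pi\psi_T^{s'}\rangle|$ satisfies

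$$\mathrm E\kappa=O(S^2T^4Z^{-3/2})=O(T^4S^{1/2}J^{-3/2}).$$

Now set $a_s=J\|\Pi\psi_T^s\|^2$. The vector $\Pi\Psi_T(u)$ lies within $\zeta$ of $\sum_su_s\Pi\psi_T^s$, whose norm is at most $\delta$. So, for all $u$ at once,

$$\Big|Jf_1(u)-\sum_sa_su_s\Big|\le J(2\delta\zeta+\zeta^2+\kappa),\qquad|f(u)-f(0)|\le2(\delta+\zeta).$$

Both right-hand sides have expectation $O(T^4S^2J^{-1/2})=O(D^{-5})$. Markov's inequality completes the proof. □

## 3.3 Divisibility

We turn to the arithmetic of $F$. The first step is to replace it by a vector of integers of moderate size.

**Lemma 3.4** *There is a constant $C=C(\mathcal K)\ge2$ with the following property. For every $\omega$ there is a vector $G(u)$ of polynomials in $u$, with integer coefficients and degree at most $2T$, such that for every pattern $u$:*

- *$G(u)=0$ if and only if $F(u)=0$;*
- *each coordinate of $G(u)$ has absolute value at most $JC^T$.*

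**Proof** Let $\Theta$ consist of 1, the entries of the gates, and their conjugates. Expand the final state as a sum over paths. A gate splits a path into boundedly many. Given $\omega$, the answer to a query depends on at most one bit of $u$, so a query splits a path into at most two.

Hence $F(u)$ is a sum of at most $C_0^T$ terms $m\,\gamma\,\chi(u)$, where $C_0$ depends only on $\mathcal K$. Here $m$ is an integer with $|m|\le J$, and $\gamma$ is a product of exactly $2T$ elements of $\Theta$. The function $\chi$ is a product of at most $2T$ factors $u_s$ or $1-u_s$.

The field $\mathbb Q(\Theta)$ is a finite extension of a field of rational functions $\mathbb Q(\xi_1,\dots,\xi_j)$. Fix a basis for the extension, and let $M_\gamma$ be the matrix of multiplication by $\gamma$. Choose a non-zero $\Delta\in\mathbb Z[\xi]$ such that $\Delta M_\theta$ has entries in $\mathbb Z[\xi]$ for all $\theta\in\Theta$.

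Let $G(u)$ be the list of all coefficients of all entries of $\Delta^{2T}M_{F(u)}$. The map $\gamma\mapsto M_\gamma$ is an injective ring homomorphism, which gives every assertion except the size bound. For that, observe that the sum of the absolute values of all coefficients is a submultiplicative norm on matrices over $\mathbb Z[\xi]$. □

Next we need a bound of Keevash and Sudakov [11] and Nie and Wang [14], whose short proof we include. Fix a field. For $X\subseteq\{0,1\}^\nu$, let $H_X(r)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $r$. This is 0 if $r<0$. Let $b_\nu(r)$ be the probability of at most $r$ heads in $\nu$ fair tosses.

**Lemma 3.5** $H_X(r)\ge b_\nu(r)\,|X|$.

**Proof** We use induction on $\nu$, the case $\nu=0$ being clear. Let $Y$ and $Y'$ be the union and the intersection of the two sections of $X$ along the last coordinate.

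Take polynomials $g_i$ of degree at most $r$ which are independent on $Y$, and $g'_j$ of degree at most $r-1$ which are independent on $Y'$. Then the $g_i$ and the $x_\nu g'_j$ are together independent on $X$. Indeed, if $g+x_\nu g'$ vanishes on $X$, then $g'$ vanishes on $Y'$. So $g'$ is the trivial combination, and $g$ vanishes on $Y$. Therefore

$$H_X(r)\ge b_{\nu-1}(r)|Y|+b_{\nu-1}(r-1)|Y'|\ge\tfrac12\big(b_{\nu-1}(r)+b_{\nu-1}(r-1)\big)\big(|Y|+|Y'|\big).$$

The second inequality holds because $|Y|\ge|Y'|$ and $b_{\nu-1}$ is increasing. The last expression equals $b_\nu(r)|X|$. □

The next lemma says that, modulo $p$, a polynomial of low degree can hardly notice the removal of $p$ ones from a random vector.

**Lemma 3.6** *Let $p$ be a sufficiently large prime, and let $h=(p^2-1)/2$. Let $G$ be a vector of polynomials over $\mathbb F_p$ in $B$ variables, of degree at most $p/20$. Write $\epsilon_w$ for the fraction of the points of weight $w$ in $\{0,1\}^B$ at which $G\neq0$. If $h\le w\le B-h$, then*

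$$\epsilon_w\le8\,\epsilon_{w+p}+1/50 .$$

**Proof** Choose at random $w-h$ coordinates to be fixed at 1 and $2h$ others to be free, and fix the rest at 0. A uniform point of weight $h$ or $h+p$ on the free coordinates then gives a uniform point of weight $w$ or $w+p$. As the required inequality is linear, it is enough to treat $B=2h$ and $w=h$.

Let $X$ be the set of points of weight $h$ at which $G\ne0$. Let $Y$ consist of the points of weight $h+p$ at which $G\ne0$, together with all points of weight $h+jp$ for $j\ge2$. Put $r=h-p-\lfloor p/20\rfloor$.

Suppose that a polynomial $g$ of degree at most $r$ vanishes on $Y$. Every coordinate of

$$g(x)\,\Big(1-\big(\textstyle\sum_ix_i-h\big)^{p-1}\Big)\,G(x)$$

then has degree at most $h-1$ and vanishes at all points of weight greater than $h$. Those points form a Hamming ball of radius $h-1$, so the coordinate vanishes on the whole cube. Thus $g$ vanishes on $X$.

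It follows that the values of a polynomial of degree at most $r$ on $Y$ determine its values on $X$. By Lemma 3.5,

$$b_{2h}(r)\,|X|\le H_X(r)\le|Y| .$$

It remains to estimate the two sides. The number $r$ lies $2.1+o(1)$ standard deviations below the mean $h$, so $b_{2h}(r)>0.0175$ for large $p$. The ratio $\binom{2h}{h+jp}/\binom{2h}{h}$ is log-concave in $j$, and tends to $e^{-2j^2}$ for each fixed $j$. It is therefore less than $0.14$ for $j=1$, and its sum over $j\ge2$ is at most $e^{-8}/(1-e^{-6})+o(1)<0.00035$. Hence

$$0.0175\,\epsilon_h\le0.14\,\epsilon_{h+p}+0.00035,$$

as required. □

## 3.4 Proof of Theorem 3.1

Let $c=\min\{1/80,\ 1/(5\ln C)\}$, and consider a device of cost $T\le cD$. Fix a background $\omega$ for which the conclusion of Lemma 3.3 holds. We show that the device then fails to be a uniform generator with probability at least $1/30$ over $u^1$. This is enough, since $(1-O(1/D))/30\ge1/40$ for large $D$.

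Suppose otherwise. Let $u$ be a random pattern of level $D$. Then $F(u)\ne0$ with probability less than $1/30$. By Lemma 3.3, any two patterns $u',u''$ satisfy

$$F(u')=F(u'')=0\ \Longrightarrow\ \Big|\sum_sa_s(u'_s-u''_s)\Big|\le2\eta . \tag{3.12}$$

(i) *Some block matters in every slot.* There is a pattern for which the device is a uniform generator. For this pattern $Jf_1=f\ge1/2$, so $\sum_sa_s\ge1/3$. Some slot $s_0$ therefore has $a_{s_0}\ge1/(3S)>4\eta$. Let $k_0$ be its label. We claim that $a_s>2\eta$ for every slot $s$ in block $k_0$.

If not, take a slot $s$ in that block with $a_s\le2\eta$, and let $u'$ be $u$ with the entries at $s$ and $s_0$ exchanged. Then $u'$ has the same distribution as $u$. The two entries differ with probability at least $2\cdot\frac18\cdot\frac78=\frac7{32}$. When they do, (3.12) shows that $F(u)$ or $F(u')$ is non-zero. This gives $7/32\le2/30$, which is false.

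(ii) *Patterns of the level below can be repaired in any block.* Let $v$ be a random pattern of level $D-1$. For a label $k$, obtain $v^k$ from $v$ by changing $k$ random zeros of block $k$ to ones. Then $v^k$ is distributed as $u$ conditioned on $\beta_k\ge1$. With $K=D/2$ labels, that event has probability

$$\binom{D+K-2}{K-1}\Big/\binom{D+K-1}{K-1}=\frac D{D+K-1}>\frac23 .$$

Hence, for every label $k$,

$$\Pr\big(F(v^k)\ne0\big)\le1/20 . \tag{3.13}$$

(iii) *$F(v)$ is usually non-zero.* By (i) and (3.12), $F(v)$ and $F(v^{k_0})$ cannot both vanish. So (3.13) gives $\Pr(F(v)=0)\le1/20$.

(iv) *$G(v)$ is usually divisible by any given prime label $p$.* Take $G$ from Lemma 3.4. Its degree is at most $2T\le D/40\le p/20$. Condition on the numbers $\beta_k$ and on all blocks of $v$ other than block $p$. Block $p$ of $v$ is then uniform of some weight $w$ with $p^2\le w\le2D^2$, and block $p$ of $v^p$ is uniform of weight $w+p$. Applying Lemma 3.6 and averaging, we get

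$$\Pr\big(G(v)\not\equiv0\bmod p\big)\le8\Pr\big(F(v^p)\ne0\big)+0.02\le0.42 .$$

By (iii) and (iv), for each prime label $p$ the vector $G(v)$ is non-zero and divisible by $p$ with probability at least $0.53$. Weight each prime by $\ln p$ and average. We find a single pattern $v$ with $G(v)\ne0$ and

$$\sum_{p\,\mid\,G(v)}\ln p\ \ge\ 0.53\sum_{D/2<p\le D}\ln p\ \ge\ \frac D4 ,$$

where the last step is the prime number theorem. Some coordinate of $G(v)$ thus has absolute value at least $e^{D/4}$. But Lemma 3.4 bounds it by $JC^T\le D^{30}e^{D/5}$. This is a contradiction for large $D$. □

# Chapter 4. The relativised separation

## 4.1 Construction of the oracle

Let $D(n)\le2^n$ be a polynomial time computable power of two which eventually exceeds every polynomial. The main case is $D(n)=2^n$.

**Theorem 4.1** *There are an oracle $A$ and a relation $R$ such that, relative to $A$:*

*(i) $R$ is a p-relation, and has a polynomial time OCM uniform generator whose denominators $\Lambda(x,y)$ have length $O(D(n))$;*

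*(ii) no finite machine is a uniform generator for $R$ with running time $o(D(n))$;*

*(iii) promise-BPP equals promise-P, and NP ⊆ SPP.*

**Proof** Take $n_1$ large, and put $n_{j+1}=2^{n_j}$. The oracle has two independent parts. The first is a uniformly random set of strings. The second contains, for each $j$, an independent random table with parameter $D(n_j)$. The answers to queries on this table are encoded bit by bit, by strings of length between $n_j$ and $O(n_j)$.

Let $R(1^{n_j})$ be the solution set of the $j$th table, and let $R(x)=\emptyset$ for all other $x$. Then (i) follows from Proposition 3.2. We show that (ii) and (iii) hold with probability one.

Fix a finite machine. Keep a record of its history and defer its measurements to the end. A run of $\tau$ steps, with everything except one table fixed, then becomes a $\mathcal K$-device of cost $O(\tau)$, where $\mathcal K$ depends only on the machine. Choose $c'\in(0,1)$ so that $c'D(n)$ steps have cost at most $cD(n)$, with $c$ as in Theorem 3.1. Make the machine fail once this number of steps is exceeded.

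Let $\mathcal E_j$ be the event that the clocked machine is a uniform generator on input $1^{n_j}$. The machine has no time to reach later tables, so $\mathcal E_j$ is determined by the random set and the first $j$ tables. For large $j$, Theorem 3.1 shows that $\mathcal E_j$ has probability at most $39/40$, given the random set and the first $j-1$ tables. With probability one, therefore, infinitely many $\mathcal E_j$ fail.

A generator with running time $o(D(n))$ would satisfy all but finitely many $\mathcal E_j$. There are countably many finite machines, so (ii) follows.

For (iii) we use the argument of Bennett and Gill [4]. Take a bounded-error polynomial time machine, and reduce its error below $4^{-n}$ on inputs which satisfy its promise. On inputs of length $n$ it queries only strings of length at most some polynomial $a(n)$. The bits of the random set at length $a(n)+1$ are independent of everything it can see, so we may use them as its coins.

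The resulting deterministic machine errs on some promised input of length $n$ with probability at most $2^{-n}$. By the Borel–Cantelli lemma it almost surely errs only finitely often, and those inputs can be tabulated.

The same argument applies to the characteristic function of an NP language, with the bits of the random set supplying the string $\rho$ of (g3). It places that function in GapP. Again there are only countably many machines to consider. □

Tosses of rational bias can be imitated by a fair coin with exponentially small relative error in polynomial time [16, Proposition 1.4]. They can also be imitated exactly in expected polynomial time [13]. This gives the following.

**Corollary 4.2** *Relative to $A$, the p-relation $R$ can be generated with fair coins almost uniformly, with relative error $\epsilon$ in time polynomial in $n$ and $\lg\epsilon^{-1}$. It can be generated with fair coins exactly uniformly in expected polynomial time. It cannot be generated with fair coins exactly uniformly in worst-case polynomial time.* □

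**Remarks** (a) Theorem 2.1 relativises, and NP ⊆ SPP holds relative to $A$. In that world, denominators of polynomial length can therefore always be handled with fair coins. By Theorem 4.1, "polynomial" cannot be replaced by any of the larger bounds $O(D(n))$.

(b) Under (iii), no self-reducible relation could serve as the example. For such a relation an almost uniform generator yields a randomised approximate counter. The counter can then be made deterministic, and a deterministic counter yields a fair-coin uniform generator [9], [16, Theorems 1.10 and 1.14].

## 4.2 Concluding remarks

Relative to a PSPACE-complete oracle we have P = NP, so the PTM and the OCM generate the same p-relations. Relative to $A$ they do not. Sinclair's question thus cannot be settled by relativising arguments. Nor can such arguments prove the two models equal from the derandomisation hypotheses in (iii).

Our tables obey an exact arithmetic promise, and we know of no natural structures which have a comparable property. It would be interesting to obtain the separation without an oracle from a standard hardness assumption. Theorem 2.1 indicates where to look: if NP ⊆ SPP, every OCM generator for such a p-relation must have denominators of superpolynomial length at individual solutions.

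Finally, Theorem 3.1 covers advice which is chosen independently of the table, but not advice which depends on it. We leave that case open.

# Bibliography

[1] Adleman, L.M., DeMarrais, J. and Huang, M.-D.A. Quantum computability. *SIAM Journal on Computing* **26** (1997), pp. 1524–1540

[2] Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. Quantum lower bounds by polynomials. *Journal of the ACM* **48** (2001), pp. 778–797

[3] Bennett, C.H., Bernstein, E., Brassard, G. and Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing* **26** (1997), pp. 1510–1523

[4] Bennett, C.H. and Gill, J. Relative to a random oracle $A$, $\mathrm P^A\ne\mathrm{NP}^A\ne\text{co-NP}^A$ with probability 1. *SIAM Journal on Computing* **10** (1981), pp. 96–113

[5] Feldman, D., Impagliazzo, R., Naor, M., Nisan, N., Rudich, S. and Shamir, A. On dice and coins: models of computation for random generation. *Information and Computation* **104** (1993), pp. 159–174

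[6] Fenner, S.A., Fortnow, L.J. and Kurtz, S.A. Gap-definable counting classes. *Journal of Computer and System Sciences* **48** (1994), pp. 116–148

[7] Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. Perfect sampling from rapid mixing. arXiv:2410.00882, 2024

[8] Hegedűs, G. Balancing sets of vectors. *Studia Scientiarum Mathematicarum Hungarica* **47** (2010), pp. 333–349

[9] Jerrum, M.R., Valiant, L.G. and Vazirani, V.V. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43** (1986), pp. 169–188

[10] Karp, R.M. and Luby, M. Monte-Carlo algorithms for enumeration and reliability problems. *Proceedings of the 24th IEEE Symposium on Foundations of Computer Science*, 1983, pp. 56–64

[11] Keevash, P. and Sudakov, B. Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM Journal on Discrete Mathematics* **18** (2005), pp. 713–727

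[12] Klivans, A.R. and van Melkebeek, D. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing* **31** (2002), pp. 1501–1526

[13] Knuth, D.E. and Yao, A.C. The complexity of nonuniform random number generation. In *Algorithms and Complexity* (J.F. Traub ed.), Academic Press, New York, 1976, pp. 357–428

[14] Nie, Z. and Wang, A.Y. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *Journal of Combinatorial Theory Series A* **134** (2015), pp. 196–220

[15] OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, 2026

[16] Sinclair, A. *Randomised Algorithms for Counting and Generating Combinatorial Structures*. Ph.D. thesis, University of Edinburgh, 1988

[17] Spakowski, H. and Tripathi, R. LWPP and WPP are not uniformly gap-definable. *Journal of Computer and System Sciences* **72** (2006), pp. 660–689

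[18] Srinivasan, S. A robust version of Hegedűs's lemma, with applications. *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 2020, pp. 1349–1362

[19] Toda, S. and Ogiwara, M. Counting classes are at least as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* **21** (1992), pp. 316–328

[20] Yamakami, T. and Yao, A.C. $\mathrm{NQP}_{\mathbb C}=\text{co-C}_=\mathrm P$. *Information Processing Letters* **71** (1999), pp. 63–69
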